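\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{On the Square Root of Singular Wishart Processes:\\ A Rank Criterion for Strong Solutions in Large Corank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $p\times p$ Wishart process with $m$ degrees of freedom solves a stochastic differential equation whose coefficient is the symmetric square root of the process. For an integer $m<p-1$ the process is singular, and it can start from any positive semidefinite matrix of rank at most $m$. We determine when it is a function of its driving Brownian motion, provided that the corank $p-m$ is at least an absolute constant $k_0$, which we do not compute. Under this condition, a strong solution exists if and only if the initial rank is at least $m-1$. From any lower rank, the conditional law of the solution at each positive time, given the whole Brownian path, has no atoms. In particular, the equation started at zero has no strong solution when $2\le m\le p-k_0$. The cause is a positive Lyapunov exponent, which we bound below by a constant multiple of $m/(p-m)$ in this range. Pathwise uniqueness from rank at least $m-1$ requires only $p-m\ge2$.
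\end{abstract}

\section{Introduction}

Let $W_p(m)$ be the standard Wishart law, that is, the law of $MM^\top$ for a $p\times m$ matrix $M$ with independent standard normal entries. For $m\ge p$, \citet{Liu} found the density of the symmetric square root of such a matrix and showed that, for fixed $p$ and large $m$, this root is $\sqrt m\,I$ plus a Gaussian fluctuation. The same root is the coefficient of the equation by which \citet{Bru} generates Wishart matrices from a $p\times p$ matrix $B$ of independent Brownian motions:
\begin{equation}\label{sde}
dX_t=X_t^{1/2}\,dB_t+dB_t^\top X_t^{1/2}+mI\,dt,\qquad X_0=x_0 .
\end{equation}
If $x_0=0$ and $m$ is an integer, then $X_1\sim W_p(m)$. This paper asks whether $B$ determines $X$ in the singular case $m<p$.

We first recall what is known. Equation \eqref{sde} has a solution exactly when $m\ge p-1$, or $m\in\{0,\dots,p-2\}$ and $\rank x_0\le m$ \citep[Theorem 2.4]{GMM}. For $p=1$ the solution is always strong \citep{YW}. That argument is one-dimensional and does not decide the matrix case; see the discussion in \citet{Pfa}. \citet{Bru} obtained strong solutions for $m\ge p+1$ and positive definite $x_0$, where the process avoids the boundary of the cone, and \citet{MPS} extended this to general drifts and jumps. Strong solutions are also known for the associated systems of eigenvalues \citep{GM,LMS}. Those systems are driven by Brownian motions that depend on the eigenvectors, so they do not settle the question for \eqref{sde}.

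\begin{definition}
A solution of \eqref{sde} is a continuous, adapted, positive semidefinite process $X$, together with a Brownian motion $B$ for the same filtration, satisfying the equation. It is strong if $X$ is adapted to the completed filtration of $B$. Pathwise uniqueness holds if any two solutions with the same filtration, the same $B$ and the same $x_0$ coincide.
\end{definition}

Our main result, contained in Theorems \ref{nonstrong} and \ref{unique}, is the following. There is an absolute constant $k_0$ such that, for all integers $m\ge1$ and $p\ge m+k_0$ and all positive semidefinite $x_0$ with $\rank x_0\le m$,
\begin{equation}\label{criterion}
\text{\eqref{sde} has a strong solution}\iff\text{pathwise uniqueness holds}\iff \rank x_0\ge m-1 .
\end{equation}
In each dimension this covers all but a bounded number of the integers $m<p$, and every admissible initial matrix. When the criterion fails, the conditional law of $X_t$ given $B$ has no atoms.

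Equations with a unique law and no strong solution are familiar from the examples of Tanaka and of \citet{Tsi}. \citet{CR} give a planar martingale example started at a singular point. In \eqref{sde} the obstruction is dynamical. Away from time zero the equation defines a smooth flow on the matrices of rank $m$. For $2\le m\le p-k_0$ we show that this flow separates nearby points faster than the solution grows, so that what happens near time zero is never forgotten. Three general ideas are borrowed. The relation between Lyapunov exponents, negative powers of the two-point distance and diffuse conditional laws goes back to \citet{LJ} and \citet{BS}. The study of weak solutions through their conditional laws given the noise follows \citet{LJR}. The correction of a test function by a fast variable is the method of \citet{PSV}. The main work here is to prove that the exponent is positive, uniformly in $m$ and $p$. For this we reduce the flow to the square root of a nonsingular matrix with law $W_m(p)$, which is the object studied by Liu with the two dimensions exchanged.

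We use the following notation. Throughout, $m$ is a positive integer and $k=p-m\ge2$. The manifold of positive semidefinite $p\times p$ matrices of rank $m$ is $\cM_{p,m}$. We write $\|\cdot\|$ for the Frobenius norm, $x^+$ for the Moore--Penrose inverse, $[\cdot,\cdot]$ for the commutator, and $\partial f(x)[h]$ for a directional derivative. The drift of an It\^o process $Y$ is $\cL Y$. Its \emph{volatility} is the operator norm of the linear map that sends the Brownian increment to the martingale part of $dY$.

Section 2 gives exact equations for the derivative of the flow, and Section 3 proves that this derivative grows. Sections 4 and 5 establish the two directions of \eqref{criterion}. Section 6 states what remains open.

\section{Exact equations for the derivative of $X_t$}

We start from the known description of the law of $X$; see \citet{Bru}, \citet{May} and \citet{GMM}.

\begin{proposition}\label{law}
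Let $x_0=M_0M_0^\top$ with $M_0\in\mathbb{R}^{p\times m}$. Then \eqref{sde} has a solution, and every solution $X$ has the law of $(M_tM_t^\top)_{t\ge0}$, where $M$ is a Brownian motion in $\mathbb{R}^{p\times m}$ started at $M_0$.
\end{proposition}

The $p\times m$ matrices of rank less than $m$ form a finite union of submanifolds of codimension at least $k+1$, which $M$ does not visit at positive times. Hence $X_t\in\cM_{p,m}$ for all $t>0$. On a compact subset of $\cM_{p,m}$ the square root agrees with a smooth function on the symmetric matrices. Thus \eqref{sde} has a pathwise unique strong solution from every point of $\cM_{p,m}$, and this solution is differentiable in its initial point \citep[Chapter 4]{Kun}. The derivative $\xi_t$ in a tangent direction remains tangent to $\cM_{p,m}$ and satisfies
\begin{equation}\label{lin}
d\xi=\eta\,dB+dB^\top\eta ,
\end{equation}
where $\eta$ is the derivative of the square root along $\cM_{p,m}$ at $X$ in the direction $\xi$.

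For a positive definite $m\times m$ matrix $W$ put
\[
V=W^{1/2},\qquad R=V^{-1},\qquad H=\tr R^2,\qquad \mu=\lambda_{\max}(R^2),
\]
and let $r_1,\dots,r_m$ be the eigenvalues of $R$. We first need dimension-free bounds for the equation of $R$.

\begin{lemma}\label{root}
Let $dW=V\,d\beta+d\beta^\top V+pI\,dt$, where $\beta$ is an $m\times m$ Brownian motion and $W$ is positive definite. Then $dR=\Sigma(R)\,d\beta+b(R)\,dt$ with smooth $\Sigma$ and $b$. For every symmetric $\Gamma$ and every matrix $E$,
\[
\|\partial\Sigma(R)[\Gamma]E\|\le6\sqrt\mu\,\|\Gamma\|\|E\|,\qquad
\Big\|\partial b(R)[\Gamma]+\frac k2\big(R^2\Gamma+R\Gamma R+\Gamma R^2\big)\Big\|\le5H\|\Gamma\| .
\]
\end{lemma}

\begin{proof}
Work in an eigenbasis of $R$. From $dW=V\,dV+dV\,V+(dV)^2$, the martingale part of $dV_{ij}$ is $(r_j\,d\beta_{ij}+r_i\,d\beta_{ji})/(r_i+r_j)$. The drift of $V$ is diagonal, with entries $\frac k2r_i+\sum_{j\ne i}r_i^2r_j/(r_i+r_j)^2$. Since $dR=-R\,dV R+R\,dV R\,dV R$, we get
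\[
(\Sigma(R)E)_{ij}=-f(r_i,r_j)E_{ij}-f(r_j,r_i)E_{ji},\qquad
b(R)=\Big(\frac34-\frac k2\Big)R^3+\sum_{j=1}^m\phi(R,r_j),
\]
where $f(x,y)=xy^2/(x+y)$ and $\phi(x,y)=x^2y^3/(x+y)^2$.

By continuity we may assume that the $r_i$ are distinct. The derivative of the multiplier $E\mapsto(f(r_i,r_j)E_{ij})$ in the direction $\Gamma$ has entries
\[
\sum_l\frac{f(r_i,r_j)-f(r_l,r_j)}{r_i-r_l}\,\Gamma_{il}E_{lj}
+\sum_l\frac{f(r_i,r_j)-f(r_i,r_l)}{r_j-r_l}\,E_{il}\Gamma_{lj},
\]
where a quotient at equal arguments means a derivative. As $0\le f_x\le y$ and $0\le f_y\le2y$, taking absolute values entry by entry gives the first bound.

Next, $0\le\phi_x\le y^2$ and $0\le\phi_y\le xy$. Differentiating $\sum_j\phi(R,r_j)$ in its first argument multiplies each entry of $\Gamma$ by a number in $[0,H]$. Differentiating in the $r_j$ gives the diagonal matrix with entries $\sum_j\phi_y(r_i,r_j)\Gamma_{jj}$, whose norm is at most $H\|\Gamma\|$. The term $\frac34R^3$ contributes at most $\frac94H\|\Gamma\|$. This proves the second bound.
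\end{proof}

We now write \eqref{lin} in a frame that follows the range of $X$. Matrices of size $p$ are divided into blocks according to $p=m+k$.

\begin{theorem}\label{exact}
Let $X$ start in $\cM_{p,m}$ and let $\xi$ be a derivative process. The pair can be realized as
\[
X=U\begin{pmatrix}W&0\\0&0\end{pmatrix}U^\top,\qquad
\xi=U\begin{pmatrix}\zeta&WZ\\Z^\top W&0\end{pmatrix}U^\top ,
\]
with $U$ orthogonal, so that the following holds. If $\Gamma$ is the derivative of $W\mapsto W^{-1/2}$ in the direction $\zeta$, then for a $p\times p$ Brownian motion $\beta$,
\begin{align}
dW&=V\,d\beta_{11}+d\beta_{11}^\top V+pI\,dt,\label{eqW}\\
dZ&=\Gamma\,d\beta_{12}+RZ\,d\beta_{22}-R\,d\beta_{11}Z+\Big(R^2-\frac k2R^2-\frac H2I\Big)Z\,dt,\label{eqZ}\\
d\Gamma&=\partial\Sigma(R)[\Gamma]\,d\beta_{11}-dJ-dJ^\top-k\Big(R^2\Gamma+\Gamma R^2-\frac12R\Gamma R\Big)dt+\mathcal E\,dt.\label{eqG}
\end{align}
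Here $\|\mathcal E\|\le5H\|\Gamma\|$ and, in an eigenbasis of $R$,
\begin{equation}\label{eqJ}
dJ_{ij}=\frac{r_j^2}{r_i+r_j}\Big(r_i\,(Z\,d\beta_{21})_{ij}+r_j\,(Z\,d\beta_{12}^\top)_{ij}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Given $\beta$, let $W$ solve \eqref{eqW}. It stays positive definite because $p\ge m+1$. Define an orthogonal process $U$ and a Brownian motion $B$ by
\[
dU=U\Big(d\Omega+\frac12(d\Omega)^2\Big),\qquad
d\Omega=\begin{pmatrix}0&-R\,d\beta_{12}\\ d\beta_{12}^\top R&0\end{pmatrix},\qquad
dB=U\,d\beta\,U^\top .
\]
For a symmetric It\^o process $Y$, write $\widehat Y=U^\top YU$ and $\widehat{dY}=U^\top dY\,U$. It\^o's formula gives
\begin{equation}\label{frame}
d\widehat Y=\widehat{dY}+[\widehat Y,d\Omega]+\Big[\widehat{dY}+\frac12[\widehat Y,d\Omega],\,d\Omega\Big].
\end{equation}
This identity determines each of $d\widehat Y$ and $\widehat{dY}$ from the other. Products of increments of one block of $\beta$ are evaluated by $d\beta\,F\,d\beta=F^\top dt$ and $d\beta\,F\,d\beta^\top=(\tr F)I\,dt$.

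Take $\widehat X=\operatorname{diag}(W,0)$ and insert the right side of \eqref{sde} for $dX$. The off-diagonal martingale terms in \eqref{frame} cancel, and the last bracket equals $\operatorname{diag}(kI,-mI)\,dt$. The result is $\operatorname{diag}(dW,0)$. Hence $X=U\widehat XU^\top$ solves \eqref{sde}.

Since $\xi$ is tangent, $\widehat\xi$ has the stated form. The blocks of $\widehat\eta$ are $\eta_{11}=-V\Gamma V$, $\eta_{12}=VZ$ and $\eta_{22}=0$, and $\zeta=V\eta_{11}+\eta_{11}V$. Applying \eqref{frame} to \eqref{lin} gives
\begin{align*}
d\zeta&=dQ+dQ^\top,\qquad
dQ=\eta_{11}\,d\beta_{11}+VZ\,d\beta_{21}+WZ\,d\beta_{12}^\top R+k\Big(\eta_{11}-\frac12\zeta R\Big)R\,dt,\\
d(WZ)&=(\eta_{11}-\zeta R)\,d\beta_{12}+VZ\,d\beta_{22}+d\beta_{11}^\top VZ+\frac12(kI-HW)Z\,dt .
\end{align*}
Now $\eta_{11}-\zeta R=W\Gamma$ and $W\,dZ=d(WZ)-dW\,Z-dW\,dZ$. This yields the martingale part of \eqref{eqZ}. It follows that $dW\,dZ=-(m+1)Z\,dt$, which yields the drift.

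In an eigenbasis of $R$, the drift of $\zeta_{ij}$ is $-\frac k2(r_i-r_j)^2\zeta_{ij}$, and $\Gamma_{ij}=-r_i^2r_j^2\zeta_{ij}/(r_i+r_j)$. The $\beta_{11}$ terms of $d\zeta$ form the linearization of \eqref{eqW}. Together with the motion of $W$, they therefore contribute $\partial\Sigma(R)[\Gamma]\,d\beta_{11}+\partial b(R)[\Gamma]\,dt$ to $d\Gamma$. The remaining terms have no covariation with $W$ and contribute $-dJ-dJ^\top-\frac k2[R,[R,\Gamma]]\,dt$. Lemma \ref{root} now gives \eqref{eqG}.
\end{proof}

\begin{remark}
Put $A=ZZ^\top$. Equation \eqref{eqZ} implies
\begin{equation}\label{eqA}
\cL A=k\Gamma^2-\frac k2[R,[R,A]]+R^2A+AR^2-HA+(\tr A)R^2 .
\end{equation}
By \eqref{eqJ}, the variance rate of $dJ_{ij}$ is at least $\frac12r_j^4A_{ii}$, and $dJ_{ij}$ and $dJ_{ji}$ are uncorrelated for $i\neq j$. Consequently,
\begin{equation}\label{feed}
\cL\|Z\|^2=k\|\Gamma\|^2+2\|RZ\|^2,\qquad
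\cL\|\Gamma\|^2\ge(\tr R^4)\|Z\|^2-(4k\mu+10H)\|\Gamma\|^2 .
\end{equation}
Thus the perturbation $Z$ of the range is undamped in mean square, and $Z$ and $\Gamma$ feed each other. The volatilities of $Z$ and $\Gamma$ are at most
\begin{equation}\label{vol}
\|\Gamma\|+2\sqrt\mu\,\|Z\|\qquad\text{and}\qquad 6\sqrt\mu\,\|\Gamma\|+4\mu\|Z\| .
\end{equation}
\end{remark}

\section{Asymptotic growth of the derivative of $X_t$}

The solution $X_t$ grows like $t$. The next theorem shows that its derivative grows like a higher power of $t$. In this section time starts at $t=1$.

\begin{theorem}\label{growth}
There are absolute constants $k_0\ge20$ and $c_0>0$ with the following property. Let $m\ge2$ and $k\ge k_0$, and let $K\subset\cM_{p,m}$ be compact. For all sufficiently large $T$, uniformly over $X_1\in K$ and tangent vectors $\xi_1\neq0$,
\[
\E\log\frac{\|\xi_T\|}{T\|\xi_1\|}\ge c_0\,\frac mk\,\log T .
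\]
\end{theorem}

We use three standard facts about inverse Wishart matrices.

\begin{proposition}\label{inverse}
Let $m\ge2$, $k\ge20$ and $W\sim W_m(p)$.
\begin{enumerate}
\item[(a)] $P(\mu\ge e^2sp/k^2)\le s^{-k/2}$ for $s\ge1$.
\item[(b)] $\E\tr W^{-2}=m(p-1)/\big(k(k-1)(k-3)\big)\ge mp/k^3$.
\item[(c)] If a $p\times m$ matrix $M$ has independent normal entries with variance $s$ and arbitrary means, then $\|\tr(M^\top M)^{-1}\|_{L^8}\le4m/(ks)$.
\end{enumerate}
\end{proposition}

Part (a) follows from \citet{CD}; see \citet[Proposition A.3]{HMT}. Part (b) is in \citet{vR}. For (c), the reciprocal of a diagonal entry of $(M^\top M)^{-1}$ is the squared distance from one column to the span of the others, and this stochastically dominates $s\chi^2_{k+1}$.

\begin{definition}
Let $c>0$. Let $\psi$ be smooth near the nonzero positive semidefinite $m\times m$ matrices, with $\psi(aG)=\psi(G)+\log a$ for $a>0$. We call
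\[
\Psi_t=\psi\big(Z_tZ_t^\top+ct\,\Gamma_t^2\big)
\]
a test process of rate $\lambda$ if $\cL\Psi_t\ge t^{-1}h(W_t/t)$, where $h$ is a function of the eigenvalues such that $h/(1+\mu^2)$ is bounded and $\E h(W)\ge\lambda$ for $W\sim W_m(p)$.
\end{definition}

Both $Z$ and $t\Gamma^2$ are invariant under $(t,X,\xi)\mapsto(at,aX,a\xi)$, so it suffices to check the drift inequality at $t=1$. We first treat the case in which $m$ and $k$ are both large, with any ratio.

\begin{lemma}\label{large}
There are absolute constants $m_0$ and $c_1>0$ such that a test process of rate $c_1m/k$ exists whenever $\min(m,k)\ge m_0$.
\end{lemma}

\begin{proof}
In this proof $C$ denotes absolute constants. Put $\ell=p/k^2$ and $\nu=mk/p$. Then $\nu\ell=m/k$ and $\frac12\min(m,k)\le\nu\le k$. Take $\psi=\log\tr$ and $c=\varepsilon/\ell$, where $0<\varepsilon\le1/(8e^2)$.

By \eqref{vol}, the squared volatility of $\Psi$ at $t=1$ is at most $C(c^{-1}+c\mu^2)$. Hence \eqref{feed} gives $\cL\Psi\ge h$, where
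\[
h=\min\big\{c\tr R^4,\ k/c-4k\mu-10H\big\}-C(c^{-1}+c\mu^2).
\]
The minimum is at least
\[
c\tr R^4-\Big(c\tr R^4+10H-\frac k{2c}\Big)_+-\Big(4k\mu-\frac k{2c}\Big)_+ .
\]
We bound the expectations of these three terms by Proposition \ref{inverse}. The first is at least $\varepsilon\nu\ell$. For the second, use $\tr R^4\le\mu H$, $\|\mu\|_{L^6}\le C\ell$ and $\|H\|_{L^6}\le4\nu\ell$. They give $\|c\tr R^4+10H\|_{L^3}\le C\nu\ell$. Since $(x-y)_+\le x^3/y^2$ for $x,y>0$, the second positive part has expectation at most $C\varepsilon^2\nu^3\ell/k^2\le C\varepsilon^2\nu\ell$. The third has expectation at most $4ke^2\ell\int_1^\infty s^{-k/2}ds\le C\ell$. Altogether,
\[
\E h\ge\ell\big(\varepsilon\nu-C\varepsilon^2\nu-C/\varepsilon\big).
\]
Fix $\varepsilon$ small. Then $\E h\ge\varepsilon\nu\ell/2$ as soon as $\nu$ exceeds an absolute constant.
\end{proof}

When $m$ is fixed and $k$ is large, the root $V$ is close to a multiple of the identity, as in \citet{Liu}. The gain in \eqref{feed} and the It\^o correction are then of the same order, and we must compute their exact balance.

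\begin{lemma}\label{fixed}
For every $m\ge2$ there is $c_m>0$ such that a test process of rate $c_m/k$ exists for all sufficiently large $k$.
\end{lemma}

\begin{proof}
In this proof constants may depend on $m$, but not on $k$.

\emph{Step 1: the limiting operator.} Let $\bar\cL$ be the diffusion operator on positive semidefinite $m\times m$ matrices $G$ with drift
\begin{equation}\label{bbar}
\bar b(G)=(2-m)G+(\tr G)I+\frac14\big((m+2)G+(\tr G)I\big)
\end{equation}
and with the covariance of
\[
-d\beta_{11}G-G\,d\beta_{11}^\top+Z(d\beta_{22}+d\beta_{22}^\top)Z^\top,\qquad ZZ^\top=G .
\]
This covariance is a quadratic polynomial in $G$. If $G=\operatorname{diag}(g_1,\dots,g_m)$, the entries on and above the diagonal are uncorrelated, with variance rates $8g_i^2$ and $(g_i+g_j)^2$, respectively.

Let $e_1,e_2$ be the first two elementary symmetric functions of the eigenvalues of $G$, and put $v=16e_2/e_1^2$. Direct calculation gives
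\[
\bar\cL e_1=\frac{m+5}2e_1,\qquad
\bar\cL e_2=\frac{m-1}4e_1^2+\frac{m+2}2e_2,\qquad
\bar\cL\log e_1=\frac{m-3+v}2 .
\]

For $m\ge3$ take $\psi=\log e_1+av$. Where $v=0$, the matrix $G$ has rank one, $e_2$ has zero volatility, and $\bar\cL v=4(m-1)>0$. By compactness of $\{G\ge0:\tr G=1\}$, the function $\bar\cL\psi$ has a positive lower bound if $a>0$ is small.

For $m=2$ we have $0\le v\le4$. The variance rates of $e_1$ and $e_2$ are $8(e_1^2-2e_2)$ and $16e_2^2$, and their covariance rate is $8e_1e_2$. Hence $\bar\cL v=4+3v-3v^2$, and $v$ has variance rate $16v^2-4v^3$. Take
\[
\psi=\log e_1+\frac16\log(1+v)=\frac23\log e_1+\frac16\log(e_1^2+16e_2).
\]
Since $2v^2-5v+4>0$,
\[
\bar\cL\psi=\frac{v-1}2+\frac{4+3v-3v^2}{6(1+v)}-\frac{8v^2-2v^3}{6(1+v)^2}
=\frac{1+v(2v^2-5v+4)}{6(1+v)^2}\ge\frac1{150}.
\]

Note that $\nabla e_2=e_1I-G\ge0$. So in both cases, decreasing $a$ if necessary, there is $c_*>0$ such that on $\{\tr G=1\}$
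\begin{equation}\label{psi}
\bar\cL\psi\ge c_*,\qquad \nabla\psi\ge\tfrac12I,\qquad \nabla\psi=a_1I-a_2G\ \text{ with scalar functions $a_1$ and $a_2\ge0$}.
\end{equation}

\emph{Step 2: comparison with the exact equations.} Use the clock $ds=dt/(kt)$ and put $\tilde R=\sqrt{kt}\,R$ and $\tilde\Gamma=\sqrt{kt}\,\Gamma$. Equations \eqref{eqZ}--\eqref{eqA} keep their form, except that $\tilde\Gamma$ acquires the additional drift $\frac k2\tilde\Gamma$. For $0<\varepsilon\le\frac12$ let
\[
G=A+\frac{1-\varepsilon}2\tilde\Gamma^2,\qquad \Psi=\psi(G).
\]
By homogeneity we may compute at a point where $\tr G=1$. Write $g=\|\tilde\Gamma\|\le2$ and $\delta=\|\tilde R-I\|$, and suppose first that $\delta\le\frac12$. By \eqref{eqG} and \eqref{eqJ}, the drift of $\tilde\Gamma$ is $-k\tilde\Gamma+O(g+k\delta g)$, and
\[
(d\tilde\Gamma)^2=\Big(\frac12\big((m+2)A+(\tr A)I\big)+O(\delta+g^2)\Big)ds .
\]
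Together with \eqref{eqA} and \eqref{bbar}, this shows that $G$ has drift
\[
\bar b(G)+\varepsilon k\tilde\Gamma^2-\frac k2[\tilde R,[\tilde R,G]]+O(\varepsilon+\delta+g+k\delta g^2).
\]
Its covariance differs from that of $\bar\cL$ by $O(\delta+g)$. By \eqref{psi}, the double commutator contributes $\frac k2a_2\|[\tilde R,G]\|^2\ge0$ to the drift of $\Psi$. In the clock $s$, this drift is therefore at least
\[
c_*+\tfrac12\varepsilon kg^2-C(\varepsilon+\delta+g+k\delta g^2).
\]
Choose $\varepsilon$ with $C\varepsilon\le c_*/8$, and then $\delta_0\le\frac12$ with $C\delta_0\le\min(c_*/8,\varepsilon/4)$. Since $\frac14\varepsilon kg^2-Cg\ge-C^2/(\varepsilon k)$, the drift is at least $c_*/2$ when $\delta\le\delta_0$ and $k$ is large. For arbitrary $\delta$ it is at least $-Ck(1+\delta)^4$, by \eqref{eqZ}--\eqref{vol}. So we may take
\[
h=\frac1k\Big(\frac{c_*}2\,1_{\delta\le\delta_0}-Ck(1+\delta)^4\,1_{\delta>\delta_0}\Big).
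\]
For $W\sim W_m(p)$, the probability of $\delta>\delta_0$ decays exponentially in $k$, because each entry of $W$ is a sum of $p$ independent subexponential variables. Also $\E(1+\delta)^8$ is bounded, by Proposition \ref{inverse}(c). Hence $\E h\ge c_*/(4k)$ for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{growth}]
Apply Lemma \ref{large} for $m\ge m_0$ and Lemma \ref{fixed} for the finitely many $2\le m<m_0$. This gives absolute constants $k_0,c_0$ and a test process of rate $4c_0m/k$ for all $m\ge2$ and $k\ge k_0$.

By Proposition \ref{law}, the eigenvalues of $W_t$ have the law of those of $M_t^\top M_t$. We claim that $\E(t\mu_t)^4$ is bounded, uniformly in $t\ge1$ and $X_1\in K$. For $t\ge2$ this is Proposition \ref{inverse}(c). For $1<t<2$, the variable $\mu_t$ is bounded outside an event of probability at most $Ce^{-c'/(t-1)}$, and on that event we use (c) and the Cauchy--Schwarz inequality.

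By \eqref{vol}, the martingale part of $\Psi$ is therefore a true martingale. Moreover, $M_t/\sqrt t$ converges in total variation to a standard normal matrix, uniformly over $K$. Hence $\E h(W_t/t)\to\E h(W)$ uniformly, and
\[
\E\Psi_T-\Psi_1\ge\Big(4c_0\frac mk-o(1)\Big)\log T .
\]
Finally, $\|\xi\|^2=\|\zeta\|^2+2\|WZ\|^2$. Thus $|\Psi_t-2\log(\|\xi_t\|/t)|\le C(1+\|\log(W_t/t)\|)$, and the expectation of the right side is bounded uniformly in $t$ and $X_1\in K$. The theorem follows.
\end{proof}

\section{Nonexistence of strong solutions for $\rank x_0\le m-2$}

We now pass from the derivative to the equation itself.

\begin{theorem}\label{nonstrong}
Let $m\ge2$, $p\ge m+k_0$ and $\rank x_0\le m-2$. For every solution $(X,B)$ of \eqref{sde} and every $t>0$, the conditional law of $X_t$ given the whole path of $B$ almost surely has no atoms. In particular, there is no strong solution, and pathwise uniqueness fails.
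\end{theorem}

\begin{remark}
Under these assumptions no numerical scheme based on $B$ can approximate $X_t$ pathwise. Indeed, if $\pi$ is the conditional law, then for every measurable $f$,
\[
P\big(\|X_t-f(B)\|\le a\big)^2\le\E\,\pi^{\otimes2}\{\|x-x'\|\le2a\},
\]
and the right side tends to $0$ as $a\to0$.
\end{remark}

We first isolate the eigenvalues that leave zero. Write $\rank x_0=m-n$ with $n\ge1$, and let $q=n+k$ be the dimension of $\ker x_0$. For $x$ in a small ball around $x_0$, the $q$ smallest eigenvalues are separated from the others. Choose a smooth $p\times q$ orthonormal frame $O(x)$ of their spectral subspace and set
\[
S(x)=O(x)^\top x\,O(x),\qquad S_t=S(X_t),\qquad \tilde B=O(x_0)^\top B\,O(x_0).
\]
Then $\tilde B$ is a $q\times q$ Brownian motion, and $S_t\in\cM_{q,n}$ for $t>0$ while $X$ remains in the ball. The corank $q-n$ is again $k$.

\begin{lemma}\label{block}
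While $X$ remains in the ball,
\begin{equation}\label{eqS}
dS=dQ+dQ^\top+\alpha(X)\,dt,\qquad
dQ=S^{1/2}O^\top dB\,O+S\,O^\top\partial O(X)\big[X^{1/2}dB+dB^\top X^{1/2}\big],
\end{equation}
where $O=O(X)$, the function $\alpha$ is smooth, and $\alpha(x_0)=nI$. Thus $S$ satisfies
\begin{equation}\label{model}
dS=S^{1/2}d\tilde B+d\tilde B^\top S^{1/2}+nI\,dt
\end{equation}
up to an error with volatility at most $C(\|S\|^{1/2}\|X-x_0\|+\|S\|)$ and drift at most $C\|X-x_0\|$.

Almost surely, $\|X_t-x_0\|\le t^{0.45}$ and $\|S_t\|\le t^{0.9}$ for all small $t$. Also, $\tr S_t/t$ converges in law to $\chi^2_{qn}$ as $t\to0$.
\end{lemma}

\begin{proof}
The martingale part follows by differentiating $S(x)$ and using $xO=OS$ and $x^{1/2}O=OS^{1/2}$. The drift is smooth because the generator of \eqref{sde} has polynomial coefficients.

In a basis where $x_0=\operatorname{diag}(0,F)$, a perturbation $h$ with $h_{11}=0$ gives $S(x_0+h)=-h_{21}^\top F^{-1}h_{21}$ up to third order. At $x_0$ the martingale increment has $h_{11}=0$ and $h_{21}=F^{1/2}dB_{21}$. Hence $\alpha(x_0)=mI-(m-n)I$.

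In the representation of Proposition \ref{law}, the nonzero eigenvalues of $S_t$ are the squares of the $n$ smallest singular values of $M_t$. These singular values are at most $\|M_t-M_0\|$. To first order, they are the singular values of the $q\times n$ compression of $M_t-M_0$ to the two null spaces of $M_0$. This gives the last two assertions.
\end{proof}

The next identity limits how far two solutions can approach each other.

\begin{lemma}\label{repel}
Let $D$ and $E$ be symmetric $q\times q$ processes with $dD=E\,d\tilde B+d\tilde B^\top E$. Where $D\ne0$,
\[
\cL\|D\|^{-1}\le-(q-5)\|E\|^2\|D\|^{-3}.
\]
\end{lemma}

\begin{proof}
The process $\|D\|^2$ has drift $2(q+1)\|E\|^2$ and variance rate $16\|ED\|^2\le16\|E\|^2\|D\|^2$. Apply It\^o's formula to its power $-\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nonstrong}]
Here $n\ge2$, and constants may depend on $p$, $m$ and $x_0$. For $\varepsilon>0$, let $X'$ be an independent copy of $X$ on $[0,\varepsilon]$, continued after time $\varepsilon$ by solving \eqref{sde} with $B$. Then $X'$ has the law of $X$, and $(X,X')$ is Markov after time $\varepsilon$. We show that the two processes stay apart as $\varepsilon\to0$.

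We work at times below a small $t_0$, to be fixed later. Put
\[
D_t=S(X_t)-S(X'_t),\qquad N_t=\|D_t\|/t .
\]
Let $\tau$ be the first time at which $X$ or $X'$ violates one of the two almost sure bounds of Lemma \ref{block}. Then $P(\tau\le t)\to0$ as $t\to0$, uniformly in $\varepsilon$. Let $\sigma$ be the first time $t\ge\varepsilon$ with $N_t\le t^{0.2}$. For $T\ge2$ and $\chi>0$ define
\[
t_j=\varepsilon T^j,\qquad A_j=\{N_\varepsilon\ge\chi,\ t_j<\sigma\wedge\tau\},\qquad
\varrho_j=1_{A_{j+1}}\frac{N_{t_j}}{N_{t_{j+1}}},\qquad
u_j=\frac{\tr S_{t_j}}{t_j}+t_j\tr S_{t_j}^+ .
\]
We write $\E_j$ for conditional expectation given the past of the pair at time $t_j$.

\emph{Step 1: bounds valid in every state.} On $[\varepsilon,\sigma\wedge\tau)$ we have $\|D_t\|\ge t^{1.2}$, and the errors in Lemma \ref{block} have volatility $O(t^{0.9})$ and drift $O(t^{0.45})$. The negative term in Lemma \ref{repel} absorbs the cross terms, so
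\begin{equation}\label{super}
\cL\|D\|^{-1}\le C\big(t^{1.8}\|D\|^{-2}+t^{0.45}\|D\|^{-1}\big)\|D\|^{-1}\le Ct^{-3/4}\|D\|^{-1}.
\end{equation}
For small $t_0$ it follows that
\begin{equation}\label{crude}
\E_j\varrho_j\le2T\le T^2 .
\end{equation}
The drift of $\tr S$ is bounded, and $\tr S^+\le\tr X^+$. Proposition \ref{inverse}(c) therefore gives a constant $C_1$, independent of $T$ and $\varepsilon$, such that
\begin{equation}\label{weight}
\E_j[1_{A_{j+1}}u_{j+1}]\le\tfrac12u_j+C_1\ \text{ on }A_j,\qquad \E[1_{A_j}u_j]\le C_1 .
\end{equation}

\emph{Step 2: expansion near the diagonal.} Let $\Lambda=c_0n/k$. Fix $L>\max(4C_1,32C_1/\Lambda)$ and the compact set $K=\{s\in\cM_{q,n}:\tr s+\tr s^+\le L\}$. Choose $T$ by Theorem \ref{growth}, applied to \eqref{model}. For a derivative process of \eqref{model} started in $K$, the variable $\varrho=T\|\xi_1\|/\|\xi_T\|$ satisfies
\[
\E\log\varrho\le-\Lambda\log T,\qquad \E\varrho\le T,\qquad \E(\log\varrho)^2\le C .
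\]
The second bound is Lemma \ref{repel}. The third holds because the drift and the variance rate of $\log\|\xi\|$ are $O(\mu)$, whose moments were bounded in the proof of Theorem \ref{growth}. Taylor's formula gives $\E\varrho^\gamma\le1-\gamma\Lambda\log T+C\gamma^2$ for $0<\gamma\le\frac12$. Thus $\E\varrho^\gamma\le T^{-2\gamma\Lambda/3}$ for all small $\gamma$.

We claim that for each such $\gamma$ there are $\delta,t_0>0$ such that, if $t_{j+1}\le t_0$,
\begin{equation}\label{expand}
\E_j\varrho_j^\gamma\le T^{-\gamma\Lambda/2}\qquad\text{on }A_j\cap\{u_j\le L,\ N_{t_j}\le\delta\}.
\end{equation}
Otherwise there is a sequence of times and states violating \eqref{expand}, with $t_j\to0$ and $N_{t_j}\to0$. Along a subsequence, $S_{t_j}/t_j$ converges to a point of $K$, and $D_{t_j}/\|D_{t_j}\|$ converges to a unit tangent vector $\xi_1$ there. Rescale $[t_j,t_{j+1}]$ to $[1,T]$. Until $\tau$, the errors in the rescaled equations have volatility and drift $O(t_j^{0.4})$. This is $o(N_{t_j})$, because $N_{t_j}>t_j^{0.2}$. The coefficients of \eqref{model} are smooth on compact subsets of $\cM_{q,n}$, and its solution stays in $\cM_{q,n}$. Localization and Gronwall's inequality therefore show that $D_{t_js}/\|D_{t_j}\|-\xi_s\to0$ in probability, uniformly for $s\in[1,T]$ with $t_js\le\tau$. By \eqref{crude}, the variables $\varrho_j^\gamma$ are uniformly integrable. Hence $\limsup\E_j\varrho_j^\gamma\le\E\varrho^\gamma$, a contradiction.

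\emph{Step 3: a uniform negative moment.} Put $a=\gamma\log T$, $\kappa=a\Lambda/(4C_1)$ and
\[
Y_j=1_{A_j}N_{t_j}^{-\gamma/2}(1+\kappa u_j)^{1/2}.
\]
On $A_j$, the Cauchy--Schwarz inequality and \eqref{weight} give
\[
\Big(\frac{\E_jY_{j+1}}{Y_j}\Big)^2\le\E_j\varrho_j^\gamma\cdot\frac{1+\kappa u_j/2+\kappa C_1}{1+\kappa u_j}.
\]
Suppose that $N_{t_j}\le\delta$. If $u_j\le L$, then by \eqref{expand} the right side is at most $e^{-a\Lambda/2}(1+a\Lambda/4)<1$. If $u_j>L$, then by \eqref{crude} it is at most
\[
e^{2a}\,\frac{1+3\kappa L/4}{1+\kappa L}=1+\Big(2-\frac{\Lambda L}{16C_1}\Big)a+O(a^2),
\]
which is less than $1$ for small $\gamma$. Fix such a $\gamma$, and then $\delta$ and $t_0$. If $N_{t_j}>\delta$, then $\E_jY_{j+1}\le C1_{A_j}(1+u_j)$. We conclude that $\E Y_{j+1}\le\theta\,\E Y_j+C$ for some $\theta<1$. Since $N_\varepsilon\ge\chi$ on $A_0$,
\begin{equation}\label{moment}
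\E Y_j\le C_\chi\qquad\text{for all $\varepsilon$ and all $j$ with $t_j\le t_0$}.
\end{equation}

\emph{Step 4: the solutions stay apart.} By \eqref{super} and optional stopping,
\[
P\big(A_j,\ \sigma\le t_{j+1},\ \sigma<\tau\big)
\le\E\Big[1_{A_j}\min\Big(1,\frac{2T\,t_{j+1}^{0.2}}{N_{t_j}}\Big)\Big]
\le C\,t_{j+1}^{\gamma/10}\,\E Y_j .
\]
Fix $t_*<\min(t_0,t)$ and let $\varepsilon\to0$ along the values $t_*T^{-i}$. Summing over $j$ and using \eqref{moment} and Lemma \ref{block},
\[
\limsup_{\varepsilon\to0}P(\sigma\wedge\tau\le t_*)\le P(|\omega-\omega'|\le\sqrt q\,\chi)+\sup_\varepsilon P(\tau\le t_*)+C_\chi t_*^{\gamma/10},
\]
where $\omega,\omega'$ are independent $\chi^2_{qn}$ variables. Given $\varepsilon_1>0$, choose $\chi$ and then $t_*$ so that the right side is at most $\varepsilon_1$.

On $\{\sigma\wedge\tau>t_*\}$ we have $\|X_{t_*}-X'_{t_*}\|\ge t_*^{1.2}/C$, since $S(\cdot)$ is Lipschitz. After time $t_*$, the process $\|X-X'\|^{-1}$ is a supermartingale, by Lemma \ref{repel} in dimension $p$. Therefore, for every $y>0$,
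\begin{equation}\label{apart}
\limsup_{\varepsilon\to0}P\big(\|X_t-X'_t\|<y\big)\le\varepsilon_1+Cy\,t_*^{-1.2}.
\end{equation}

\emph{Step 5: the conditional law.} Let $\mathcal G_\varepsilon$ be generated by the increments of $B$ after time $\varepsilon$, and let $\pi_\varepsilon$ be the conditional law of $X_t$ given $\mathcal G_\varepsilon$. By strong uniqueness on $\cM_{p,m}$, the matrix $X_t$ is a function of $X_\varepsilon$ and these increments, and $X_t'$ is the same function of $X'_\varepsilon$ and these increments. The matrices $X_\varepsilon,X'_\varepsilon$ are independent of each other and of $\mathcal G_\varepsilon$. So $(X_t,X'_t)$ has law $\E\,\pi_\varepsilon^{\otimes2}$.

By martingale convergence, $\pi_\varepsilon$ converges weakly, almost surely, to the conditional law $\pi$ of $X_t$ given $B$. The set $\{\|x-x'\|<y\}$ is open, so \eqref{apart} gives $\E\,\pi^{\otimes2}\{x=x'\}\le\varepsilon_1+Cyt_*^{-1.2}$. Let $y\to0$ and then $\varepsilon_1\to0$. Thus $\pi$ has no atoms, and $X$ is not strong. Since a solution exists, the theorem of \citet{YW} shows that pathwise uniqueness fails.
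\end{proof}

\section{Pathwise uniqueness for $\rank x_0\ge m-1$}

When only one eigenvalue leaves zero, the flow contracts relative to the size of the solution. This holds in every corank $k\ge2$.

\begin{theorem}\label{unique}
Let $m\ge1$, $p\ge m+2$ and $\rank x_0\in\{m-1,m\}$. Then pathwise uniqueness holds for \eqref{sde}, and every solution is strong.
\end{theorem}

We begin with the rank-one equation.

\begin{lemma}\label{rankone}
Let $q\ge3$, and let $S,S'$ be rank-one solutions of \eqref{model} with $n=1$ and the same $\tilde B$. Put $D=S-S'$, $E=S^{1/2}-S'^{1/2}$ and $\rho=\tr(S+S')$. Then $\|E\|^2\le2\|D\|^2/\rho$. Moreover, there are $\varepsilon,a,\gamma\in(0,\frac12)$ and $c>0$ such that
\[
G=2\|D\|^2-(1+\varepsilon)(\tr D)^2,\qquad Y_0=\big(\sqrt G\,\rho^{a-1}\big)^\gamma
\]
satisfy $\frac12\|D\|^2\le G\le2\|D\|^2$ and, where $D\neq0$, $\cL Y_0\le-cY_0/\rho$.
\end{lemma}

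\begin{proof}
Write $S=xx^\top$ and $S'=yy^\top$, where $dx=d\tilde B^\top x/\|x\|$ and $dy=d\tilde B^\top y/\|y\|$. Let $z$ be the cosine of the angle between $x$ and $y$, and let $s=2\|x\|\|y\|/\rho\le1$. Then
\[
F:=2\|D\|^2-(\tr D)^2=\|x+y\|^2\|x-y\|^2=\rho^2(1-s^2z^2),
\]
while $(\tr D)^2=\rho^2(1-s^2)$ and $\|E\|^2=\rho(1-sz^2)$. Hence $w=\tr D/\sqrt F$ lies in $[-1,1]$, and
\begin{equation}\label{compare}
\|D\|^2\le F\le2\|D\|^2,\qquad F/(2\rho)\le\|E\|^2\le F/\rho .
\end{equation}
Since $G=F(1-\varepsilon w^2)$, the stated bounds on $E$ and $G$ follow.

The vectors $x\pm y$ are isotropic martingales with variance rate $2(1\pm z)$ in each coordinate, and $\|x\pm y\|^2=\rho(1\pm sz)$. The process $\rho$ has drift $2q$ and variance rate $4\rho(1+sz^2)$. Therefore
\begin{align*}
\cL\log\frac{\sqrt F}\rho
&=\frac{2(q-2)}\rho\,\frac{1-sz^2}{1-s^2z^2}-\frac{2(q-1-sz^2)}\rho\\
&=-\frac2\rho\Big((q-2)\frac{sz^2(1-s)}{1-s^2z^2}+1-sz^2\Big)\le-\frac{w^2}\rho .
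\end{align*}
By \eqref{compare}, the drifts and variance rates of $\log F$, $\log\rho$ and $w$ are $O(1/\rho)$. Since $\tr D$ has variance rate $4\|E\|^2\ge2F/\rho$, the variance rate of $w$ is at least $(2-C|w|)/\rho$. For small $\varepsilon$ we obtain
\[
\cL\log\frac{\sqrt G}\rho\le\frac{-w^2-\varepsilon+C\varepsilon|w|}\rho\le-\frac\varepsilon{2\rho}.
\]
Choose $a$ so small that $\log(\sqrt G\rho^{a-1})$ has drift at most $-\varepsilon/(4\rho)$. Its variance rate is $O(1/\rho)$, so the claim holds for small $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unique}]
Initial rank $m$ was treated after Proposition \ref{law}. So let $n=1$ and $q=k+1\ge3$, and let $X,X'$ be two solutions with the same $B$. Both lie in $\cM_{p,m}$ at positive times. It is therefore enough to show that they agree until the first time $\tau$ at which one of them leaves a ball of small radius $\delta$ around $x_0$.

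Define $D,E,\rho,G$ from $S(X)$ and $S(X')$ as in Lemma \ref{rankone}, and let $\Delta=\|X-X'\|$. Constants below do not depend on $\delta$. The matrix $x^{1/2}$ equals $OS^{1/2}O^\top$ plus a smooth function of $x$. Hence
\begin{equation}\label{lip}
\rho\le C\delta,\qquad \|D\|\le C\Delta,\qquad \|X^{1/2}-X'^{1/2}\|\le C\big(\|D\|/\sqrt\rho+\Delta\big).
\end{equation}
Set
\[
N=(G+\rho^2\Delta^2)^{1/2},\qquad \vartheta=\rho\Delta/N\le1,\qquad Y_1=(N\rho^{a-1})^\gamma .
\]
Comparing \eqref{eqS} with \eqref{model} and using \eqref{lip} gives three estimates.
\begin{itemize}
\item The error in the equation for $D$ has volatility $O((\sqrt\delta+\vartheta)N/\sqrt\rho)$ and drift $O(\vartheta N/\rho)$.
\item The error in the equation for $\rho$ has volatility $O(\sqrt{\delta\rho})$ and drift $O(\delta)$.
\item The process $\rho(X-X')$ has volatility $O(\vartheta N/\sqrt\rho)$ and drift $O(\vartheta N/\rho)$.
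\end{itemize}
Regard $Y_1$ as a function of $D$, $\rho(X-X')$ and $\rho$. Each derivative in the first two arguments costs a factor $O(1/N)$, and each derivative in the last costs a factor $O(1/\rho)$. Lemma \ref{rankone} therefore gives $\cL Y_1\le(-c+C\sqrt\delta+C\vartheta)Y_1/\rho$ where $\Delta>0$. If $\vartheta\ge c/(4C)$, then $Y_1$ is at most a constant times $\Delta^\gamma\rho^{a\gamma}$. So, for small $\delta$,
\begin{equation}\label{Y1}
\cL Y_1\le-\frac c2\,\frac{Y_1}\rho+C\Delta^\gamma\rho^{a\gamma-1}.
\end{equation}

To absorb the last term, let $b=a\gamma/2$ and $Y_2=\Delta^\gamma(1-\rho^b)$. The process $\rho$ has drift $2q+O(\delta)$ and variance rate at most $(8+O(\sqrt\delta))\rho$. Since $q\ge3$, we have $\cL\rho^b\ge b\rho^{b-1}$ for small $\delta$. The difference $X-X'$ has no drift. By \eqref{lip}, the remaining It\^o terms in $\cL Y_2$ are at most $C\|D\|^\gamma/\rho+C\Delta^\gamma\rho^{b-1/2}$. Also $\|D\|^\gamma\le C\rho^{\gamma(1-a)}Y_1$. Hence, for small $\delta$,
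\begin{equation}\label{Y2}
\cL Y_2\le-\frac b2\Delta^\gamma\rho^{b-1}+C\rho^{\gamma(1-a)}\frac{Y_1}\rho .
\end{equation}

Since $b<a\gamma$, the sum of \eqref{Y1} and \eqref{Y2} is nonpositive for small $\delta$. If $\Delta$ vanishes at a positive time, it remains zero, and so does $Y=Y_1+Y_2$. Thus $Y_{t\wedge\tau}$, $t>0$, is a bounded nonnegative supermartingale. Since $N\le C\rho$, we have $Y\le C\rho^{a\gamma}+\Delta^\gamma\to0$ as $t\to0$. Hence $\E Y_{t\wedge\tau}=0$ for all $t$, and $X=X'$ up to time $\tau$. This proves pathwise uniqueness, and every solution is strong by \citet{YW}.
\end{proof}

\section{Conclusion}

For integer $m\ge1$ and $p-m\ge k_0$, the Brownian motion in \eqref{sde} determines the Wishart process exactly when at most one eigenvalue has to leave zero at the start. If two or more must do so, the variation of the symmetric square root and the variation of the range amplify each other, and the conditional law given the Brownian motion has no atoms.

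The negative result does not cover the coranks $p-m<k_0$, and non-integer $m$ is not treated. We have not computed $k_0$. The proof uses the concentration of inverse Wishart matrices, and the margin in Lemma \ref{fixed} is small for $m=2$, so small coranks seem to need different test functions. We do not know whether \eqref{criterion} holds for every $p-m\ge2$. It would also be interesting to find the limit of the Lyapunov exponent when $m/p$ converges in $(0,1)$, and the dimension of the conditional law of $X_t$ given $B$.

\end{document}
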